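\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\tensor}[1]{\mathbf{#1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Completable ranks of Hierarchical Tucker tensors - a cut formula for arbitrary receiver layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to an absolute constant, the largest rank at which a prescribed set of receivers determines a generic seismic data volume in the \emph{Hierarchical Tucker} (HT) format. The answer is a minimum cut. Let $\kappa$ be the least value of $w+\sqrt f$ such that removing $w$ grid lines and $f$ further receivers splits the layout, and let $s$ be the rank in each source coordinate. A generic tensor of internal rank $k\le s\kappa/200$ has exactly one completion. If $k>s\kappa$ and the receiver ranks are unrestricted, it has infinitely many. The layout is arbitrary, and no factor depending on its size is lost. For $s=1$, this characterizes the generically completable sampling patterns of a matrix, up to a constant factor in the rank. We obtain a similar threshold for each individual missing receiver. The same argument gives a cut characterization of generic rigidity of graphs in $\R^d$, up to a constant factor in $d$.
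\end{abstract}
\maketitle

\section{Introduction}
A low-rank matrix can be completed from a few of its entries if those entries are well placed. The standard guarantees ensure this by placing them at random \cite{CR}. In many applications, however, the sampling pattern is dictated by the experiment, and one needs to know what rank that particular pattern supports.

Seismic acquisition is such an application. A frequency slice is a tensor $\tensor X$ with two source coordinates $x_{src},y_{src}$ and two receiver coordinates $x_{rec},y_{rec}$. Each deployed receiver records all sources, so the sampling set has the form
\begin{equation}\label{eq:omega}
\Omega=[n_{src}]\times[n_{src}]\times\I,\qquad \I\subset[n_1]\times[n_2].
\end{equation}
We call $\I$ the \emph{layout}. Da Silva and Herrmann \cite{DH} showed experimentally that such data can be interpolated in the HT format, using the dimension tree that separates $\{x_{src},x_{rec}\}$ from $\{y_{src},y_{rec}\}$. They emphasized that realistic sampling is structured, and they left recovery guarantees and the choice of ranks as open problems.

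In this work, we ask for which ranks a given layout determines the tensor. We regard $\I$ as a bipartite graph $G$, whose vertices are the $n_1+n_2$ grid lines and whose edges are the receivers. For matrices of rank $k$ there is an evident obstruction. The factors on two parts of the graph can be changed relative to each other by a $k\times k$ matrix. A shared vertex removes at most $k$ of these $k^2$ parameters, and an edge between the parts removes at most one. Completion therefore fails if the parts share $w$ vertices, are joined by $f$ edges, and $k>w+\sqrt f$. We prove that, up to a constant factor in $k$, there is no other obstruction.

\subsection{Previous Work}
Recovery guarantees in hierarchical formats usually assume uniformly random entries, as in \cite{CLX} for tensor trains. For deterministic matrix patterns, Bhojanapalli and Jain \cite{BJ} prove exact recovery on regular graphs with a large spectral gap and degree of order $k^2$, under a strong incoherence assumption. The spectral gap has since been proposed as a criterion for seismic survey design \cite{LKMH}. It is not a necessary condition.

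Singer and Cucuringu \cite{SC} and Kir\'aly, Theran and Tomioka \cite{KTT} relate generic completability to the rank of a Jacobian. This yields a randomized test for any one pattern, but does not describe the patterns that pass it. A combinatorial description of finite completability is known in ranks one and two \cite{SC,Ber}, and conditions for general rank are studied in \cite{PBN}. The result closest to ours is due to Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV}. They show that vertex connectivity of order $k^3$ implies unique completability, and that connectivity $k^2$ need not. Since the complete bipartite graph $K_{k+1,k+1}$ is completable at rank $k$, connectivity cannot locate the largest completable rank within a constant factor.

The situation for bar frameworks in $\R^d$ is similar. Generic rigidity has a combinatorial characterization for $d\le2$ \cite{Lam}, and finding one for $d\ge3$ is a major open problem. Lov\'asz and Yemini \cite{LY} showed that connectivity of order $d^2$ may be needed, and Vill\'anyi \cite{Vil} proved that $d(d+1)$ suffices. Cuts that mix vertices and edges give a sufficient condition in the plane \cite{JJ}. Rigidity in a dimension proportional to the degree has been established for particular classes, including random and pseudorandom graphs \cite{PP,KLM1,KLM2}. We know of no earlier combinatorial condition, for either problem, that is necessary and sufficient up to a constant factor.

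\subsection{Contributions and Organization}
Section \ref{sec:notation} defines a cut parameter $\kappa(G)$, computable by maximum flows. With $s$ the source rank and $k$ the internal rank, we prove the following.
\begin{itemize}
\item A generic HT tensor is uniquely determined by its samples if $k\le s\kappa(G)/200$, whatever its receiver ranks. If these ranks are unrestricted, it is not determined when $k>s\kappa(G)$ (Theorem \ref{thm:completion}).
\item Each missing receiver has its own combinatorial threshold, again sharp up to a constant (Theorem \ref{thm:local}). This applies to layouts that permit only partial recovery.
\item A graph with at least $\binom{d+2}2$ vertices is rigid in $\R^d$ if $\kappa\ge99(d+1)$, and is flexible if $\kappa<d/\sqrt2$ (Theorem \ref{thm:bars}).
\end{itemize}
The main new tool is Proposition \ref{prop:drop} in Section \ref{sec:geometry}. It shows that a set of vertices with few degrees of freedom at rank $2k$ becomes exactly rigid at rank $k$, once a few vertices are removed. In Section \ref{sec:rigidity} we combine it with a dimension count along a random ordering of the vertices, a device taken from \cite{Vil}. Section \ref{sec:completion} treats tensor completion. There we pass from local to global uniqueness by deleting a grid line, which adapts the vertex deletion arguments of \cite{Tan,GJJV}. Section \ref{sec:examples} contains examples and the application to frameworks.

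\section{Notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$ and $\col M$ for the column space of $M$. A list of real parameters is \emph{generic} if it is algebraically independent over $\mathbb Q$. This excludes a set of measure zero.

\subsection{Hierarchical Tucker format}
Let $\tensor X\in\R^{n_{src}\times n_{src}\times n_1\times n_2}$. Its \emph{gather} at the receiver $(i,j)$ is the $n_{src}\times n_{src}$ matrix $X_{ij}=\tensor X(:,:,i,j)$. Thus sampling on \eqref{eq:omega} reveals $X_{ij}$ for $(i,j)\in\I$.

\begin{defn}
Let $s\le n_{src}$ and $k\le sr$ be positive integers. The set $\HT(s,r,k)$ consists of the tensors with gathers
\begin{equation}\label{eq:ht}
X_{ij}=S_1\,T_1(p_i)\,T_2(q_j)^T S_2^T,
\end{equation}
where $S_1,S_2\in\R^{n_{src}\times s}$, $p_i,q_j\in\R^r$, and $T_1,T_2:\R^r\to\R^{s\times k}$ are linear. The tensor is \emph{generic} if these parameters are.
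\end{defn}

This is the HT format \cite{Gra} for the tree of \cite{DH}, with rank at most $s$ at the source leaves, $r$ at the receiver leaves, and $k$ at the two children of the root. The maps $T_1,T_2$ are the transfer tensors, with the root matrix absorbed into $T_1$. We call the receiver ranks \emph{unrestricted} if $r\ge\max(n_1,n_2)$. In that case the matrices $T_1(p_i)$ and $T_2(q_j)$ can be chosen freely, and they are generic when $\tensor X$ is. If also $s=n_{src}=1$, then $\HT(s,r,k)$ is the set of all $n_1\times n_2$ matrices of rank at most $k$.

\subsection{Cuts}
Let $G$ be a finite simple graph, not necessarily bipartite, on a nonempty vertex set $V$. We write $N(v)$ for the set of neighbors of $v$ and $G[W]$ for an induced subgraph.

\begin{defn}
A \emph{cut} is a pair of sets $(A,A')$ with $A\cup A'=V$, such that $A\supset N(u)$ and $A'\supset N(u')$ for some vertices $u,u'$. An edge \emph{crosses} the cut if it joins $A\setminus A'$ to $A'\setminus A$. With $w=|A\cap A'|$ and $f$ the number of crossing edges, we set
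\[
\kappa(G)=\min_{(A,A')}\big(w+\sqrt f\,\big).
\]
\end{defn}

The cut $(V,N(v))$ shows that every degree is at least $\kappa(G)$. Adding $v$ to both sides of a cut of $G-v$ shows that $\kappa(G-v)\ge\kappa(G)-1$. Adding edges cannot decrease $\kappa$. A disconnected graph has $\kappa=0$, and a connected graph with an edge has $\kappa\ge1$. Appendix \ref{app:flow} computes $\kappa$ in polynomial time.

\section{Infinitesimal Geometry of Sampled Factorizations}\label{sec:geometry}
\subsection{Motions}
A \emph{configuration} of rank $k$ is a family $Z=(z_v)_{v\in V}$ of vectors in $\R^k$. For $N\subset V$, let $Z_N$ be the matrix with rows $z_v^T$, $v\in N$. An edge $uv$ samples the number $z_u\cdot z_v$. A \emph{motion} is a family $\dot Z=(\dot z_v)$ that preserves the samples to first order, that is,
\begin{equation}\label{eq:motion}
\dot z_u\cdot z_v+z_u\cdot\dot z_v=0\quad\text{for every edge }uv.
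\end{equation}
Configurations are generic unless we say otherwise. Ranks of matrices that are polynomial in $Z$ over $\mathbb Q$ are the same for all generic $Z$, and so are the notions defined below.

If $G$ is bipartite, with \emph{rows} $R$ and \emph{columns} $C$, the samples are entries of $M=Z_RZ_C^T$. Each $\alpha\in\R^{k\times k}$ then gives a \emph{gauge motion}, with $\dot z_u=\alpha z_u$ on $R$ and $\dot z_v=-\alpha^Tz_v$ on $C$. When $Z_R$ and $Z_C$ have rank $k$, these form a space of dimension $k^2$, and they are the only velocities that leave all of $M$ unchanged to first order.

\begin{defn}
A set $X\subset V$ is \emph{rigid} at rank $k$ if it has a signing $X=X^+\sqcup X^-$ with the following property. For every motion there is $\alpha\in\R^{k\times k}$ such that
\[
\dot z_v=\alpha z_v\ \text{ on }X^+,\qquad \dot z_v=-\alpha^Tz_v\ \text{ on }X^-.
\]
The set is \emph{linear} if one can take $X^+=X$.
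\end{defn}

Reversing all signs replaces $\alpha$ by $-\alpha^T$. Any $k$ of the vectors $z_v$ form a basis, which gives two rules.
\begin{itemize}
\item[(R1)] If $v\notin X$ has $k$ neighbors of one sign in a rigid set $X$, then $X\cup\{v\}$ is rigid, with $v$ given the other sign. For example, positive neighbors $u$ turn \eqref{eq:motion} into $z_u\cdot(\dot z_v+\alpha^Tz_v)=0$.
\item[(R2)] If a linear set $Y$ contains $k$ vertices of one sign from each of the rigid sets $X_1,\dots,X_m$, then $Y\cup X_1\cup\dots\cup X_m$ is rigid. Indeed, after reversing signs where needed, each $X_i$ has the same matrix $\alpha$ as $Y$.
\end{itemize}

\subsection{Lowering the rank}
Suppose that a new vertex, with vector $\zeta\in\R^j$, is joined to a set $N\subset V$ in a configuration $Z$ of rank $j$. The possible first-order changes in the new samples form the space
\[
L_j(N)=\big\{(\dot z_u\cdot\zeta+z_u\cdot\dot\zeta)_{u\in N}\ :\ \dot Z\text{ a motion of }G,\ \dot\zeta\in\R^j\big\}\subset\R^N.
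\]
Let $\rho_j(N)$ be its dimension for generic $(Z,\zeta)$. By rank--nullity, adding the vertex changes the dimension of the space of motions by $j-\rho_j(N)$. Since $L_j(N)\supset\col Z_N$, we have
\begin{equation}\label{eq:trivial}
\rho_j(N)\ge\min(j,|N|).
\end{equation}
For $N'\subset N$, the space $L_j(N')$ is the coordinate projection of $L_j(N)$, so $\rho_j(N')\le\rho_j(N)$. We write $e_a$ for the coordinate vectors of $\R^N$.

\begin{proposition}\label{prop:step}
Let $j\ge2$. Then $\rho_j(N)\ge\min(|N|,\rho_{j-1}(N)+1)$. If $\rho_j(N)=\rho_{j-1}(N)+1$, there is a set $F\subset N$ such that
\begin{equation}\label{eq:split}
L_j(N)=\col Z_N+\operatorname{span}\{e_a:a\in F\}.
\end{equation}
\end{proposition}

\begin{proof}
Write $L=L_j(N)$, and let $y_1,\dots,y_j\in L$ be the columns of $Z_N$. Let $L^{(i)}$ be the space $L_{j-1}(N)$ obtained after deleting coordinate $i$ from $\zeta$ and from every $z_v$. A motion of this smaller configuration becomes a motion of $Z$ when we insert a zero coordinate. Hence
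\[
L\supset L^{(i)}+\R y_i .
\]
The space $L^{(i)}$ does not depend on $y_i$. By genericity, $y_i\notin L^{(i)}$ unless $L^{(i)}=\R^N$. This proves the inequality.

Now suppose that $\rho_j(N)=\rho_{j-1}(N)+1$. Near the generic point $(Z,\zeta)$, all these spaces have constant dimension and vary smoothly, and $L=L^{(i)}\oplus\R y_i$ for every $i$. For $x\in L$, let $\ell_i(x)$ be the coefficient of $y_i$ in this decomposition.

Recall that the derivative of a smooth family of subspaces $L(t)$ is the linear map $L\to\R^N/L$ that sends $x$ to $x'(0)+L$, where $x(t)\in L(t)$ is any smooth curve with $x(0)=x$. Fix $a\in N$. We differentiate $L$ in two ways.

First, replace the coordinate $z_{a,i}$ by $z_{a,i}+t$. This fixes $L^{(i)}$ and replaces $y_i$ by $y_i+te_a$. The derivative is therefore $x\mapsto\ell_i(x)e_a+L$.

Second, replace $z_a$ by $(1+t)z_a$. Multiplying $\dot z_a$ by the same factor gives a bijection between the old and the new motions, because each equation \eqref{eq:motion} at $a$ is multiplied by $1+t$. Thus the new space is obtained from $L$ by multiplying coordinate $a$ by $1+t$. The derivative is $x\mapsto x_ae_a+L$.

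The second variation is the sum over $i$ of $z_{a,i}$ times the first. The chain rule gives
\[
\Big(x_a-\sum_{i=1}^j z_{a,i}\,\ell_i(x)\Big)e_a\in L\qquad\text{for all }x\in L,\ a\in N.
\]
Let $F=\{a:e_a\in L\}$. Then $x-\sum_i\ell_i(x)y_i$ vanishes outside $F$, which proves \eqref{eq:split}.
\end{proof}

\begin{proposition}\label{prop:drop}
Let $\delta(N)$ be the least number of vertices whose removal from $N$ leaves a set that is linear at rank $k$. Then
\[
\rho_{2k}(N)\ \ge\ \min\big(|N|,\ 3k,\ 2k+\delta(N)\big).
\]
\end{proposition}

\begin{proof}
Suppose that $\rho_{2k}(N)<\min(|N|,3k)$. Then $|N|>2k$ by \eqref{eq:trivial}. Put $g_j=\rho_j(N)-j$. By \eqref{eq:trivial} and Proposition \ref{prop:step},
\[
0\le g_k\le g_{k+1}\le\dots\le g_{2k}<k.
\]
So $g_j=g_{j-1}$ for some $j$ with $k<j\le2k$, and \eqref{eq:split} holds for this $j$. With $N'=N\setminus F$, it gives $\rho_j(N)=|F|+\min(j,|N'|)$. Since $\rho_j(N)<|N|$, we obtain
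\[
|N'|>j,\qquad |F|=g_j\le g_{2k},\qquad \rho_j(N')=j.
\]
Applying the inequality of Proposition \ref{prop:step} repeatedly to $N'$ gives $\rho_k(N')\le k$. Hence $L_k(N')=\col Z_{N'}$, where $Z$ now has rank $k$.

It follows that every motion of rank $k$ satisfies $\dot Z_{N'}\zeta\in\col Z_{N'}$ for generic $\zeta$, and so for all $\zeta$ by continuity. Thus $\dot Z_{N'}=Z_{N'}\alpha^T$ for some $\alpha$. The set $N'$ is linear, and $\delta(N)\le|F|\le\rho_{2k}(N)-2k$.
\end{proof}

\section{Rigidity from Cuts}\label{sec:rigidity}
All of our recovery results rest on the following statement.

\begin{thm}\label{thm:rigid}
If $\kappa(G)\ge99k$, then the whole vertex set $V$ is rigid at rank $k$. In particular, if $G$ is bipartite, every motion of rank $k$ is a gauge motion.
\end{thm}

\begin{proof}
The second statement follows from the first, which bounds the dimension of the space of motions by $k^2$. Suppose that $V$ is not rigid. We will construct a graph with no nonzero motion at rank $2k$. This is impossible, since $\dot z_v=\alpha z_v$ is a motion of every graph when $\alpha$ is skew-symmetric. Throughout, ``rigid'' and ``linear'' refer to rank $k$.

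\smallskip
\emph{Step 1: blocks.} A \emph{block} is a maximal rigid set with at least $32k$ vertices. There may be none. Fix a valid signing of each block. A vertex is \emph{free}, \emph{private} or \emph{shared} according as it lies in no block, one block, or several blocks. A block is \emph{rich} if it has at least $12k$ shared vertices of one sign, and \emph{poor} otherwise. For a private vertex $v$, let $\beta_v$ be its number of neighbors outside its block. We claim that every poor block $B$ satisfies
\begin{equation}\label{eq:poor}
\sum_{v\in B\text{ private}}\min(k,\beta_v)\ \ge\ 8k^2.
\end{equation}

Suppose not, and let $P$ be the set of private vertices of $B$ with $\beta_v<k$. The block has fewer than $24k$ shared vertices and fewer than $8k$ private vertices outside $P$. So $|B\setminus P|<32k$, and we can choose $u\in P$. Since $B\ne V$, we can also choose $u'\notin B$. By (R1) and maximality, $u'$ has fewer than $2k$ neighbors in $B$. Consider the cut
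\[
A=B\cup N(u),\qquad A'=(V\setminus P)\cup N(u').
\]
It has $w<32k+k+2k$. Its crossing edges join $P$ to $V\setminus B$, so $f<8k^2$. This gives $\kappa(G)<38k$, a contradiction, and proves \eqref{eq:poor}.

\smallskip
\emph{Step 2: an enlarged graph.} For each block $B$, add two sets $W_B^+$ and $W_B^-$, each of $2k$ new vertices. Join $W_B^+$ completely to $B^-\cup W_B^-$, and join $W_B^-$ completely to $B^+$. Call the resulting graph $\widetilde G$.

Motions of $\widetilde G$ restrict to motions of $G$. Conversely, every motion of $G$ of rank $k$ extends to $\widetilde G$, by using the matrix $\alpha$ of each block on its new vertices. So $V$ has the same rigid subsets in both graphs. By (R1), the set $B\cup W_B^+\cup W_B^-$ is rigid in $\widetilde G$ with the indicated signs. From now on, $\rho_{2k}$ and $\delta$ refer to $\widetilde G$.

\smallskip
\emph{Step 3: a random order.} We insert the vertices of $\widetilde G$ one at a time. Let $\Delta_v$ be the change, on inserting $v$, in the dimension of the space of rank-$2k$ motions of the subgraph induced by the vertices present. The sum of all $\Delta_v$ is this dimension for $\widetilde G$. Motions of $\widetilde G$ restrict to motions of every subgraph, so passing to a subgraph cannot decrease $\rho_{2k}$. Hence, for any set $N$ of earlier neighbors of $v$,
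\begin{equation}\label{eq:change}
\Delta_v\le2k-\rho_{2k}(N).
\end{equation}
In particular, $\Delta_v\le2k$ always, and $\Delta_v\le0$ if $v$ has $2k$ earlier neighbors.

Give the vertices of $V$ independent uniform labels in $[0,1]$. To \emph{activate} a block is to insert its $4k$ new vertices. We proceed in three phases.
\begin{enumerate}
\item Activate every poor block, inserting $W_B^+$ before $W_B^-$.
\item Insert the shared vertices in increasing order of label. Activate a rich block as soon as $2k$ of its vertices of one sign are present, inserting the new vertices of the other sign first.
\item Insert the private and free vertices in increasing order of label.
\end{enumerate}
Activating a poor block contributes at most $4k^2$ to $\sum\Delta_v$. Activating a rich block contributes at most $0$. All blocks are active before the third phase.

\smallskip
\emph{Step 4: shared vertices.} Let $v$ lie in distinct blocks $B_1,B_2$, and suppose that both are active when $v$ is inserted. Then $v$ is adjacent to $2k$ new vertices of one sign from each block. Let $N$ consist of these $4k$ vertices. If $\delta(N)<k$, then (R2) makes $B_1\cup B_2$ rigid, contrary to maximality. So $\rho_{2k}(N)\ge3k$ by Proposition \ref{prop:drop}, and $\Delta_v\le-k$.

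A rich block has at least $12k-1$ shared vertices of one sign other than $v$. It is still inactive when $v$ arrives only if fewer than $2k$ of them have smaller labels. This has probability at most $2k/12k=1/6$. Therefore
\[
\mathbb E\Delta_v\le\tfrac23(-k)+\tfrac13(2k)=0.
\]

\smallskip
\emph{Step 5: free vertices.} Let $v$ be free, and let $N$ be the set of its neighbors with smaller labels. They are all inserted before $v$. The size of $N$ is uniform on $\{0,\dots,\deg v\}$ and $\deg v\ge99k$, so $|N|\ge33k$ with probability at least $2/3$.

In that event $\delta(N)\ge k$. Otherwise $N$ would contain a linear set $Y$ with more than $32k$ vertices, and by (R1) the set $Y\cup\{v\}$ would lie in a block. As in Step 4, we get $\Delta_v\le-k$ in this event, and $\mathbb E\Delta_v\le0$.

\smallskip
\emph{Step 6: private vertices.} Let $v$ be private to $B$. Let $W$ be the set of its $2k$ new neighbors, and $O$ the set of its neighbors in $V\setminus B$ with smaller labels. Put $N=W\cup O$. If a linear set $Y\subset N$ omits fewer than $k$ vertices of $N$, it contains $k$ vertices of $W$. By (R2), the set $B\cup(Y\cap O)$ is then rigid, so $Y\cap O$ is empty by maximality. Hence $\delta(N)\ge\min(k,|O|)$.

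Proposition \ref{prop:drop} and \eqref{eq:change} now give $\Delta_v\le-\min(k,|O|)$. Since $|O|$ is uniform on $\{0,\dots,\beta_v\}$,
\[
\mathbb E\Delta_v\le-\tfrac12\min(k,\beta_v).
\]
By \eqref{eq:poor}, the private vertices of a poor block contribute at most $-4k^2$ in expectation. This cancels the cost of activating that block.

Adding all contributions gives $\mathbb E\sum_v\Delta_v\le0$. Thus $\widetilde G$ has no nonzero motion of rank $2k$, which is the required contradiction.
\end{proof}

\section{Tensor Completion from Missing Receivers}\label{sec:completion}
Let $G$ be the bipartite graph of a layout $\I$. Form $G_s$ by replacing each vertex by $s$ copies and each edge by a complete bipartite graph. Give the copies of the lines $i$ and $j$ the rows of $T_1(p_i)$ and $T_2(q_j)$ as their vectors. This is a configuration $Z$ on $G_s$, and the edges of $G_s$ sample the block matrix
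\[
M=Z_RZ_C^T=\big[T_1(p_i)T_2(q_j)^T\big]_{i,j}.
\]
When $r$ is small, $Z$ is not generic, even if $\tensor X$ is.

\subsection{Recovery of the whole tensor}
We first transfer Theorem \ref{thm:rigid} to these structured configurations.

\begin{proposition}\label{prop:ht}
Let $m=\lceil k/s\rceil$, let $\kappa(G)\ge99m$, and let $Z$ come from generic HT parameters. Then the vectors of any $m$ lines on one side of $G$ span $\R^k$, and every motion of $(G_s,Z)$ is a gauge motion.
\end{proposition}

\begin{proof}
The rank of a polynomial matrix is largest at generic parameters. It therefore suffices to find one choice of parameters for which the spanning statement holds and the motions have dimension at most $k^2$.

Write $\R^k=\R^{k_1}\oplus\dots\oplus\R^{k_s}$ with $0\le k_a\le m$. Note that $m\le r$. Keep $p_i,q_j$ generic, and let $\pi_a$ select the first $k_a$ coordinates of a vector. Let row $a$ of both $T_1(p)$ and $T_2(p)$ be $\pi_ap$, placed in the $a$th summand. The spanning statement is then clear.

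Denote the component of a vector in the $a$th summand by a superscript $[a]$. The equations \eqref{eq:motion} split into $s^2$ systems with disjoint unknowns, one for each pair $(a,b)$:
\[
\dot z_{(i,a)}^{[b]}\cdot\pi_bq_j+\pi_ap_i\cdot\dot z_{(j,b)}^{[a]}=0,\qquad(i,j)\in\I.
\]
Pad the unknowns with zeros to length $m$. A solution becomes a motion of $G$ for the generic configuration given by the first $m$ coordinates of $p_i,q_j$. By Theorem \ref{thm:rigid}, it is a gauge motion. The padding forces its matrix $\alpha$ to vanish outside the first $k_b$ rows and $k_a$ columns. The total dimension is thus at most $\sum_{a,b}k_ak_b=k^2$.
\end{proof}

\begin{thm}\label{thm:completion}
Let $\I$ be any layout, with graph $G$, and let $\tensor X\in\HT(s,r,k)$ be generic.
\begin{itemize}
\item[(a)] If $k\le s\kappa(G)/200$, then $\tensor X$ is the only tensor in $\HT(s,r,k)$ with its gathers on $\I$. For $s=1$, it suffices that $k\le\kappa(G)/100$.
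\item[(b)] If $k>s\kappa(G)$, some receiver is missing, and the receiver ranks are unrestricted, then infinitely many tensors in $\HT(s,r,k)$ have these gathers.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\tensor X'\in\HT(s,r,k)$ have the same observed gathers. Suppose first that $k\le s$. Write $X_{ij}=P_iQ_j^T$ and $X'_{ij}=P_i'Q_j'^T$, with $k$ columns in each factor. Every $X_{ij}$ has rank $k$. So each observed gather gives $P_i'=P_ig_i$ and $Q_j'=Q_jg_j^{-T}$, for unique invertible matrices with $g_i=g_j$. The graph is connected, so all these matrices coincide and $\tensor X'=\tensor X$.

Now let $k>s$. The hypothesis gives $\kappa(G)\ge100m$, where $m=\lceil k/s\rceil$. Proposition \ref{prop:ht} then applies to $G$ and to $G-j$ for every line $j\in[n_2]$. An observed gather has rank $s$, so it determines $\col S_1$ and $\col S_2$. We may thus write $\tensor X'$ with the same $S_1,S_2$, and must show that its block matrix $M'$ equals $M$.

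Fix $j$, and let a subscript $-j$ denote deletion of the $s$ columns of line $j$. Let $\mathcal V$ be the complex Zariski closure of the set of matrices $M_{-j}$ over all parameters. It is irreducible and defined over $\mathbb Q$. By Proposition \ref{prop:ht} for $G-j$, a variation of the parameters that fixes the observed entries of $M_{-j}$ to first order fixes all its entries to first order. By the Jacobian criterion, the observed entries of $M_{-j}$ therefore have transcendence degree $\dim\mathcal V$ over $\mathbb Q$.

The matrix $M'_{-j}$ lies in $\mathcal V$ and has the same observed entries. So its entries are algebraic over the observed ones, and it lies in no proper subvariety of $\mathcal V$ defined over $\mathbb Q$. In particular, it has rank $k$, as $M_{-j}$ does. Hence $\col M'=\col M'_{-j}$. This space is thus defined over the algebraic closure $\mathbb F$ of the field generated by the parameters of $\tensor X$ other than $q_j$.

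Let $N$ be the set of rows observed on line $j$, and let $L$ be the projection of $\col M'$ to $\R^N$. The observations on that line say that
\[
\col\big(Z_NT_2(q_j)^T\big)\subset L.
\]
These are linear equations in $q_j$ with coefficients in $\mathbb F$. The coordinates of $q_j$ are algebraically independent over $\mathbb F$, so the inclusion holds with any $q\in\R^r$ in place of $q_j$. By Proposition \ref{prop:ht}, the rows of the matrices $T_2(q)$ span $\R^k$, and $Z_N$ has rank $k$. As $\dim L\le k$, we conclude that $L=\col Z_N$.

Take any $x\in\col M'$. We have shown that for each $j$ there is $a_j\in\R^k$ with $x_u=z_u\cdot a_j$ for all rows $u$ observed on line $j$. For a unit vector $c\in\R^k$, set
\[
\dot z_u=x_uc\ \text{ for rows }u,\qquad \dot z_v=-(c\cdot z_v)a_j\ \text{ for columns $v$ on line }j.
\]
This satisfies \eqref{eq:motion}, so it is a gauge motion by Proposition \ref{prop:ht}. Then $x_u=c\cdot\alpha z_u$ for all $u$, and $x\in\col Z_R$. Hence $M'=Z_RY^T$ for some $Y$. In each column the observed rows of $Z_R$ have rank $k$, which forces $Y=Z_C$.

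\smallskip
(b) Here $Z$ is generic, and every matrix $M'$ of rank at most $k$ gives a different tensor in $\HT(s,r,k)$ with the same $S_1,S_2$. If $k\ge s\min(n_1,n_2)$, a missing entry can be chosen freely. Otherwise $Z_R$ and $Z_C$ have rank $k$. If a vertex $v$ of $G_s$ has degree less than $k$, we can move $z_v$ orthogonally to the vectors of its neighbors, which changes $M$ and preserves the samples.

So suppose that all degrees are at least $k$. Taking all copies of the vertices in an optimal cut of $G$ gives a cut $(A,A')$ of $G_s$ with $w+\sqrt f=s\kappa(G)<k$. Thus $kw+f<k^2$. Let $A$ move by the gauge motion of $\alpha$, and let $A'$ stay at rest. Consistency on $A\cap A'$ and on the crossing edges imposes $kw+f$ homogeneous linear equations on $\alpha$, so there is a solution $\alpha\ne0$.

Both $A$ and $A'$ contain a neighborhood, and hence $k$ vertices from one side of $G_s$. The resulting motion is therefore nonzero, whereas a gauge motion that vanishes on $A'$ is zero. So it changes $M$ to first order. The sampling map has constant rank near the generic point $Z$. The motion is thus tangent to a curve along which the samples are constant and $M$ is not.
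\end{proof}

\subsection{Recovery of individual receivers}
One poorly sampled line makes $\kappa(G)$ small, although most gathers may still be determined. We now find out which ones are.

\begin{defn}
For $t>0$, obtain $\cl_t(G)$ by repeating the following step until it adds nothing: choose a set of lines $W$ whose induced subgraph in the current graph has $\kappa\ge t$, and add all row--column pairs within $W$. For a missing receiver $(i,j)$, let $\kappa_{ij}$ be the largest $t$ such that $(i,j)$ is an edge of $\cl_t(G)$, or $0$ if there is none.
\end{defn}

The order of the steps is immaterial, because $\kappa$ is monotone in the edge set. The idea of iterating a completion rule appears in \cite{KT}, for minors with one missing entry.

\begin{thm}\label{thm:local}
Let $\tensor X\in\HT(s,r,k)$ be generic, and let $(i,j)\notin\I$. Consider the tensors in $\HT(s,r,k)$ that agree with $\tensor X$ on $\I$.
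\begin{itemize}
\item[(a)] If $k\le s\kappa_{ij}/200$, they all have the same gather at $(i,j)$.
\item[(b)] If $k>16s\kappa_{ij}$ and the receiver ranks are unrestricted, this gather takes infinitely many values.
\end{itemize}
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{thm:completion}(a) to the subtensor on the lines $W$ at each step of the closure.

For (b), suppose first that $\kappa_{ij}<1$. Then $i$ and $j$ lie in different components of $G$. We multiply the row vectors of one of these components by any $\lambda\ne0$, and divide its column vectors by $\lambda$.

Otherwise, put $t=k/16>s\kappa_{ij}\ge1$ and $H=(\cl_{t/s}(G))_s$. This graph contains $G_s$ and omits the entries of the block $(i,j)$. If $H[W]$ omits a row--column pair within $W$, the lines that meet $W$ induce an incomplete subgraph of $\cl_{t/s}(G)$. That subgraph has a cut of cost less than $t/s$. Pulling the cut back to $W$ gives
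\begin{equation}\label{eq:closed}
\kappa(H[W])<t.
\end{equation}

Write $\dot M_{uv}=\dot z_u\cdot z_v+z_u\cdot\dot z_v$. A \emph{stress} is a weighting $\omega$ of the row--column pairs such that $\sum\omega_{uv}\dot M_{uv}=0$ for every family of velocities $\dot Z$. We prove the following claim.

\smallskip
\emph{If all pairs in the support of a stress that are not edges of $H$ lie within a set $J$ of at most $4t$ vertices, then the stress is supported on $H$.}
\smallskip

Taking $|J|=2$, the claim shows that the differential of an entry outside $H$ is independent of the differentials of the observed entries. Part (b) then follows from the constant rank theorem.

We induct on the size of the set $W$ of vertices met by the support of $\omega$. There is nothing to prove if $H[W]$ is complete bipartite or $W$ is empty. Otherwise, \eqref{eq:closed} gives a cut $(A,A')$ of $H[W]$ with $w+\sqrt f<t$. At each $v\in W$, the stress gives a linear dependence among the vectors of its neighbors in the support. So $v$ has more than $k$ such neighbors, and more than $k-4t=12t$ neighbors in $H[W]$. In particular, $|A|,|A'|>12t$.

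Add to both sides every vertex that meets more than $t$ crossing edges. There are at most $2f/t\le2\sqrt f$ of them. The set $Q=A\cap A'$ now has fewer than $2t$ vertices, so $A$ and $A'$ are proper subsets of $W$. The crossing pairs in the support of $\omega$, including those within $J$, form a graph with degrees at most $5t$ and at most $5t^2$ edges.

We first show that this graph is empty. Put $h=k-|Q|>14t$. Choose $h\times k$ matrices $\Pi_R,\Pi_C$ of rank $h$ that annihilate the row vectors and the column vectors of $Q$, respectively. We take their entries in the field generated by these vectors. For $\gamma\in\R^{h\times h}$, the gauge motion of $\alpha=\Pi_C^T\gamma\Pi_R$ vanishes on $Q$. Use it on $A$ and use zero velocity on $A'$. Testing the stress against this family gives
\[
\sum_{uv\text{ crossing}}\pm\,\omega_{uv}\,(\Pi_Cz_v)^T\gamma\,(\Pi_Rz_u)=0\qquad\text{for all }\gamma.
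\]
The projected vectors of the vertices outside $Q$ are generic. Since $5t\le3h/8$ and $5t^2\le3h^2/4$, Proposition \ref{prop:tensor} in Appendix \ref{app:tensor} shows that $\omega$ vanishes on all crossing pairs.

We next split the stress. By symmetry, assume that $|J\cap(A\setminus A')|\le2t$. Let $\omega'$ be the part of $\omega$ on pairs that meet $A\setminus A'$. The functional $\sum\omega'_{uv}\dot M_{uv}$ depends only on the velocities in $Q$, and it vanishes on gauge motions.

Any velocities on $Q$ with $\dot M_{uv}=0$ for all pairs within $Q$ extend to a gauge motion. Indeed, the vectors on each side of $Q$ are independent, so in suitable bases these velocities prescribe some rows and some columns of $\alpha$, consistently on their overlap. The functional thus vanishes whenever $\dot M_{uv}=0$ within $Q$. It therefore equals $\sum\sigma_{uv}\dot M_{uv}$ for some $\sigma$ supported within $Q$.

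Now $\omega_1=\omega'-\sigma$ is a stress supported within $A$. Its pairs outside $H$ lie within $(J\cap A)\cup Q$, which has at most $4t$ vertices. By induction, $\omega_1$ is supported on $H$. Consequently $\omega-\omega_1$ is a stress supported within $A'$ whose pairs outside $H$ lie within $J$. By induction it too is supported on $H$, and the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Receiver layouts}
\emph{Periodic decimation.} Keep the receivers with $i\equiv j\pmod m$, where $2\le m\le\min(n_1,n_2)$. The graph is disconnected and $\kappa=0$, although as many as half of the receivers may be present.

\emph{Expanding layouts.} Let $G$ be $D$-regular, with second largest adjacency eigenvalue at most $(1-\gamma)D$, where $0<\gamma\le1$. Then $\gamma D/8\le\kappa\le D$. To see this, take a cut with $w<D/2$, and let $Y$ be the smaller of $A\setminus A'$ and $A'\setminus A$. We have $D/2<|Y|\le|V|/2$, so at least $\gamma D|Y|/2\ge\gamma D^2/4$ edges leave $Y$. Their number is at most $Dw+f$. Hence $w\ge\gamma D/8$ or $f\ge\gamma D^2/8$. Any fixed gap therefore permits ranks proportional to $sD$.

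\emph{Swaths.} Take $|i-j|\le D$ on a long square grid. Consecutive fully sampled windows overlap in a $D\times D$ submatrix, so a generic matrix of rank $D$ is determined. Theorem \ref{thm:completion}(b) gives $\kappa\ge D$, while the spectral gap tends to zero with the length of the grid.

\emph{Weakly coupled patches.} Every $t$-connected graph has $\kappa\ge\sqrt t$. Indeed, each cut has $w+f\ge t$, by the minimum degree if one side contains the other and by Menger's theorem otherwise. Equality holds for two fully sampled $m\times m$ patches on disjoint lines, joined by $t<m$ receivers with no two on a common line. This layout has the same order of degree as an expander of degree $m$, but with unrestricted receiver ranks it supports only ranks of order $s\sqrt t$. The inequality also shows that connectivity of order $k^2$ suffices in the theorem of \cite{GJJV}.

\subsection{Bar frameworks}
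Place the vertices of a graph at generic points $p_v\in\R^d$. The graph is \emph{rigid in $\R^d$} if all velocities satisfying $(\dot p_u-\dot p_v)\cdot(p_u-p_v)=0$ on the edges satisfy it for every pair. With at least $d+1$ vertices, this means that the velocities come from an infinitesimal isometry, and it is equivalent to continuous rigidity \cite{AR}.

\begin{thm}\label{thm:bars}
Let $G$ be any graph with at least $\binom{d+2}2$ vertices. If $\kappa(G)\ge99(d+1)$, then $G$ is rigid in $\R^d$. If $G$ is rigid in $\R^d$, then $\kappa(G)\ge d/\sqrt2$.
\end{thm}

\begin{proof}
We use the standard lift from distances to inner products, as in \cite{JJT}. Given velocities that preserve the edge lengths, choose generic scalars $\lambda_v$ and put
\[
z_v=\lambda_v(p_v,1),\qquad \dot z_v=\lambda_v(\dot p_v,-\dot p_v\cdot p_v).
\]
Then $Z$ is generic of rank $d+1$, we have $\dot z_v\cdot z_v=0$, and
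\begin{equation}\label{eq:lift}
\dot z_u\cdot z_v+z_u\cdot\dot z_v=-\lambda_u\lambda_v(\dot p_u-\dot p_v)\cdot(p_u-p_v).
\end{equation}
So $\dot Z$ is a motion. By Theorem \ref{thm:rigid}, there is one matrix $\alpha$ such that each $\dot z_v$ is $\alpha z_v$ or $-\alpha^Tz_v$. In either case $z_v^T\alpha z_v=0$. No nonzero quadratic form on $\R^{d+1}$ vanishes at $\binom{d+2}2$ generic vectors, so $\alpha$ is skew-symmetric. Then $\dot z_v=\alpha z_v$ for all $v$, and \eqref{eq:lift} vanishes for every pair.

Conversely, a rigid graph has minimum degree at least $d$, so both sides of a cut contain at least $d$ points. Consider a cut with $w<d$. The infinitesimal isometries that vanish on $A\cap A'$ form a space of dimension $\binom{d+1-w}2$. If $f$ is smaller than this, some nonzero isometry can act on $A$, with $A'$ at rest, without changing a crossing edge. A nonzero infinitesimal isometry cannot vanish at $d$ generic points. The resulting velocities are thus nonzero and are not those of a global isometry, contrary to rigidity. Hence $f\ge(d-w)^2/2$ and $w+\sqrt f\ge d/\sqrt2$.
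\end{proof}

The assumption on the number of vertices cannot be dropped. The graph $K_{m,m}$ has $\kappa\ge m/8$, but for $m>d$ it is flexible when $2m<\binom{d+2}2$ \cite{BR}.

\section{Conclusions and discussion}
For the dimension tree used in seismic interpolation, a layout supports internal ranks of order $s\kappa$, and with unrestricted receiver ranks it supports no more. The factor $s$ measures the benefit of pairing each receiver coordinate with a fully sampled source coordinate. The factor $\kappa$ is a minimum cut, which can be computed before a survey and identifies where the layout is weakest.

These are identifiability results for generic, noiseless data. They do not give stability bounds or convergence of the algorithms in \cite{DH}. The constants have not been optimized, and they are too large to predict the ranks used in those experiments. When the receiver ranks are small, our sufficient condition remains valid, but sparser layouts may also work. Exact combinatorial characterizations, for completion in rank at least three and for rigidity in dimension at least three, are not settled here.

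\appendix
\section{Computing the cut parameter}\label{app:flow}
Fix vertices $u,u'$ and $\lambda>0$. Give each vertex capacity $1$ and each edge capacity $1/\lambda$. Minimizing $w+f/\lambda$ over cuts with $N(u)\subset A$ and $N(u')\subset A'$ is an ordinary minimum cut problem between these two sets, in which their own vertices may also be removed.

We have $\sqrt f\le f/\lambda+\lambda/4$, with equality at $\lambda=2\sqrt f$. We therefore solve this problem for all $u,u'$ and all $\lambda\in\{2\sqrt1,\dots,2\sqrt{|E(G)|}\}$, and add $\lambda/4$ to each value. Cuts with $f=0$ are handled by infinite edge capacities, with nothing added. The least value found is $\kappa(G)$.

\section{Independence of sparse families of outer products}\label{app:tensor}
\begin{proposition}\label{prop:tensor}
Let $F$ be a bipartite graph with degrees at most $3h/8$ and at most $3h^2/4$ edges. For generic vectors $x_u,y_v\in\R^h$ on its two sides, the matrices $x_uy_v^T$, $uv\in F$, are linearly independent.
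\end{proposition}

\begin{proof}
We count dimensions over $\mathbb C$. Let $X,Y$ have rows $x_u^T,y_v^T$. A dependence is a nonzero matrix $\omega$ supported on $F$ with $X^T\omega Y=0$. Let its rank be $\ell\ge1$, and put $m=\min(\ell,h)$.

A matrix of rank $\ell$ is determined rationally by the $\ell$ rows and $\ell$ columns through a nonsingular minor. These contain at most $2\ell\cdot3h/8$ positions of $F$. Using also the bound on the number of edges, the matrices of rank $\ell$ supported on $F$ form a set of dimension at most $3hm/4$. Up to scaling, the dimension is strictly smaller.

Fix such a matrix and write $\omega=PQ^T$ with factors of rank $\ell$. The linear map $(X,Y)\mapsto(X',Y')=(X^TP,Y^TQ)$ is onto the space of pairs of $h\times\ell$ matrices. The pairs with $X'Y'^T=0$ and $\operatorname{rank}X'=a$, where $0\le a\le m$, have codimension
\[
(h-a)(\ell-a)+ah\ \ge\ hm-a(m-a)\ \ge\ 3hm/4.
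\]
So the pairs $(X,Y)$ that admit a dependence of rank $\ell$ have positive codimension. There are finitely many $\ell$, so the outer products are independent for some $(X,Y)$, and hence for every generic $(X,Y)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} L. Asimow and B. Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.} 245, 1978.
\bibitem{Ber} D. I. Bernstein. Completion of tree metrics and rank 2 matrices. \emph{Linear Algebra Appl.} 533, 2017.
\bibitem{BJ} S. Bhojanapalli and P. Jain. Universal matrix completion. \emph{Proc. ICML}, 2014.
\bibitem{BR} E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.} 90, 1980.
\bibitem{CLX} J.-F. Cai, J. Li, and D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. arXiv:2108.12163.
\bibitem{CR} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
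\bibitem{DH} C. Da Silva and F. J. Herrmann. Optimization on the Hierarchical Tucker manifold - applications to tensor completion. arXiv:1405.2096.
\bibitem{GJJV} D. Garamv\"olgyi, B. Jackson, T. Jord\'an, and S. Vill\'anyi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
\bibitem{Gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{JJ} B. Jackson and T. Jord\'an. A sufficient connectivity condition for generic rigidity in the plane. \emph{Discrete Appl. Math.} 157, 2009.
\bibitem{JJT} B. Jackson, T. Jord\'an, and S. Tanigawa. Combinatorial conditions for the unique completability of low-rank matrices. \emph{SIAM J. Discrete Math.} 28, 2014.
\bibitem{KTT} F. J. Kir\'aly, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. arXiv:1211.4116.
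\bibitem{KT} F. J. Kir\'aly and R. Tomioka. A combinatorial algebraic approach for the identifiability of low-rank matrix completion. arXiv:1206.6470.
\bibitem{KLM1} M. Krivelevich, A. Lew, and P. Michaeli. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713.
\bibitem{KLM2} M. Krivelevich, A. Lew, and P. Michaeli. Rigidity of expanders and pseudorandom graphs. arXiv:2608.21058.
\bibitem{Lam} G. Laman. On graphs and rigidity of plane skeletal structures. \emph{J. Engrg. Math.} 4, 1970.
\bibitem{LKMH} O. L\'opez, R. Kumar, N. Moldoveanu, and F. J. Herrmann. Spectral gap-based seismic survey design. \emph{IEEE Trans. Geosci. Remote Sens.} 61, 2023.
\bibitem{LY} L. Lov\'asz and Y. Yemini. On generic rigidity in the plane. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.
\bibitem{PP} Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. Preprint, 2024.
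\bibitem{PBN} D. L. Pimentel-Alarc\'on, N. Boston, and R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596.
\bibitem{SC} A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{Tan} S. Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B} 113, 2015.
\bibitem{Vil} S. Vill\'anyi. Every $d(d+1)$-connected graph is globally rigid in $\R^d$. \emph{J. Combin. Theory Ser. B} 173, 2025.
\end{thebibliography}

\end{document}
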